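# Exact Sampling on Every Input Without Approximate Counting: A Conditional Limit for Negative Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Textor showed that uniform samplers for consistent detectors yield approximation schemes for negative selection algorithms, provided that the consistency problems are self-reducible. We show that this proviso cannot be dropped, under three assumptions: the decisional linear problem is quasi-polynomially hard, no propositional proof system is optimal, and promise-BPP equals promise-P. Under these assumptions, we construct a problem in #P whose solutions can be sampled exactly uniformly on *every* input, but cannot be counted even within an exponential factor. This gives a detector type that has efficient samplers for all labeled samples, although negative selection with exponentially many detectors cannot be simulated efficiently. We also determine, unconditionally, how far Textor's lemma on adding one object to a sampler extends. Merging black-box samplers for disjoint sets of unknown sizes $n_1\ge\dots\ge n_t$ takes $\Theta(\sqrt{n_2}+\dots+\sqrt{n_t})$ expected draws, for every choice of the sizes.

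## 1 Introduction

The immune system produces T cell receptors at random and discards those that react to the body's own molecules. The *negative selection algorithm* (NSA) of Forrest et al. [1] turns this process into a classifier. Given normal data $S$, test data $M$ and an integer $n$, the procedure NegativeSelection$(S,M,n)$ draws $n$ independent uniform detectors among those that match nothing in $S$. It labels an element of $M$ with $+1$ if one of them matches it, and with $-1$ otherwise.

A direct implementation is slow when surviving detectors are rare, and also when $n$ is huge. Textor [2] proposed one remedy for both problems: sample the surviving detectors directly. This gives a runtime polynomial in $n$ [2, Proposition 1]. For larger $n$, he converts samplers into approximate counters by the theorem of Jerrum, Valiant and Vazirani [3], which requires self-reducibility [2, Proposition 2].

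One may hope that this requirement is an artifact of the proof. A detector sampler works for all training sets, so it can already be conditioned in many ways, and its output can be checked. Moreover, a sampler for a set of unknown size can be extended by one object at constant cost [2, Lemma 1], which shows that some tasks that seem to need a count do not. We study how much samplers can achieve on their own.

## 2 Related Work and Our Contribution

Liśkiewicz and Textor [4] related the simulation of NSAs to counting detectors. For self-reducible problems, approximate counting and almost uniform sampling are equivalent [3]. Dyer, Goldberg and Jerrum [5] reduced counting to sampling for all $H$-coloring problems, and pointed to evidence that the equivalence fails for #P as a whole. The familiar evidence consists of problems that are easy to count and hard to sample, such as finding a discrete logarithm.

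We need the opposite separation, and the obvious candidates fall short. The isomorphic copies of a graph are easy to sample and not known to be easy to count, but no polynomial-time membership test is known. For the related task of compressing samplable sources, Wee [6] proved lower bounds relative to oracles.

Our main result is a conditional separation within #P that uses **no oracle, no advice and no promise on the input**. We know of no earlier example of this kind. It implies that self-reducibility cannot be removed from Textor's Proposition 2, and that $n$ cannot be replaced by $\log n$ in his Proposition 1.

The proof borrows several ideas. Hiding the rank of a matrix in the exponent [7] and testing subspace membership with pairings [8] are standard in cryptography. They lead to a sampler that is correct only under a promise. The main difficulty is to remove this promise, since the hardness proof itself shows that it cannot be tested. We attach a witness-indistinguishable proof [9] that either the promise holds or some formula is satisfiable, following Feige, Lapidot and Shamir [10]. Choosing a formula that is unsatisfiable but hard to refute is an idea of Kuykendall and Zhandry [11] and of Ilango [12], who connected it to optimal proof systems. We prove the version that we need.

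Our second result extends Textor's Lemma 1 to any number of sets of unknown sizes, with a matching lower bound. Recent work [13, 14] uses repeated draws to solve other exact sampling tasks for an unknown source. Our rule of accepting when exactly one candidate remains resembles the way Wilson [15] selects a random root.

## 3 Our Approach

We follow the notation of [2] and write "u.a.r." for "uniformly at random". A *detector type* $\mathcal D$ has, for each length parameter $L$, a universe $\mathcal U$, a pattern set $\mathcal P$ and a matching function. For a *sample* $S\subseteq\mathcal U\times\{-1,+1\}$, the set $\mathcal D[S]$ consists of the patterns that match all positive and no negative elements of $S$. If $S$ is negative and $\mathcal D[S]\neq\emptyset$, the *detector sampling distance* is
$$\Delta_{\mathcal D}(S,m)=\frac{|\mathcal D[S\cup\{(m,+1)\}]|}{|\mathcal D[S]|}.$$
The NSA labels $m$ with $+1$ with probability $1-(1-\Delta_{\mathcal D}(S,m))^n$. An FPRAS is a fully polynomial randomized approximation scheme.

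**Bilinear groups.** A *group description* $\Gamma$ specifies a prime $r\ge5$, groups $G,G_T$ of order $r$, a generator $g$ of $G$, and a bilinear map $e:G\times G\to G_T$ with $e(g,g)\ne1$. As in [9], groups are verifiable: validity of $\Gamma$, membership, the group operations and $e$ are computable in deterministic polynomial time. Elements of $G$ have unique encodings of a common length at most $|\Gamma|$. An efficient randomized generator outputs, on input $1^\lambda$, a description with $r>2^\lambda$.

For a matrix $A$ over $\mathbb F_r$, we write $[A]$ for the matrix with entries $g^{A_{ij}}$. From $[A]$ and explicit matrices $U,V$, one can compute $[UAV]$.

Two sequences of distributions are *indistinguishable*, written $\approx$, if all circuit families of size $\lambda^{O(\log\lambda)}$ have negligible advantage in telling them apart. Primes, residues and matrices of given rank are drawn by rejection sampling. When such a procedure must be a circuit, we cut it off at a statistical error of $2^{-\lambda}$.

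**Proof systems.** A *proof system* is a polynomial-time predicate $Q$ such that a formula $\varphi$ is unsatisfiable if and only if $Q(\varphi,\rho)$ holds for some *refutation* $\rho$. A system $Q'$ *simulates* $Q$ if $Q(\varphi,\rho)$ implies that $\varphi$ has a $Q'$-refutation of length polynomial in $|\varphi|+|\rho|$. A system is *optimal* if it simulates all others.

**Assumptions.**

- **(A1)** The decisional linear assumption [16] holds in the above sense. That is, for uniform $a,b\in\mathbb F_r^*$ and $c,d,u\in\mathbb F_r$,
$$(\Gamma,g^a,g^b,g^{ac},g^{bd},g^{c+d})\approx(\Gamma,g^a,g^b,g^{ac},g^{bd},g^{u}).$$
- **(A2)** There is no optimal proof system. This conjecture goes back to Krajíček and Pudlák [17].
- **(A3)** Promise-BPP equals promise-P. Thus the acceptance probability of a circuit can be estimated within any fixed additive error in deterministic polynomial time. This holds if E requires circuits of exponential size [18].

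We use one cryptographic result without proof.

**Fact 1 (Groth, Ostrovsky and Sahai [9]).** *Under (A1), there are a randomized polynomial-time algorithm* Prove *and a deterministic polynomial-time algorithm* Ver *with the following properties for Boolean circuits $C$.*

1. *If $C(w)=1$, then* Ver$(1^\lambda,C,\cdot)$ *accepts every output of* Prove$(1^\lambda,C,w)$.
2. *If $C$ is unsatisfiable, then* Ver$(1^\lambda,C,\cdot)$ *accepts no string.*
3. *For all polynomial-size sequences with $C_\lambda(w_\lambda)=C_\lambda(w'_\lambda)=1$, we have* Prove$(1^\lambda,C_\lambda,w_\lambda)\approx$ Prove$(1^\lambda,C_\lambda,w'_\lambda)$.

In [9], the assumption and property 3 are stated for polynomial-size adversaries. The proof is a polynomial-time black-box reduction, so it applies to our size bound as well.

Our results are as follows.

**Theorem 1 (Main Theorem).** *Assume (A1)–(A3). There are nonempty sets $W_x$ of strings of length polynomial in $|x|$, one for each $x\in\{0,1\}^*$, such that:*

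1. *whether $w\in W_x$ is decidable in deterministic polynomial time;*
2. *one algorithm samples u.a.r. from $W_x$ in expected polynomial time, for every $x$;*
3. *no polynomial-size circuit family approximates $|W_x|$ within factor $2^{|x|}$ for all $x$, and the #P function $x\mapsto|W_x|$ has no FPRAS.*

**Theorem 2.** *Assume (A1)–(A3). There is a detector type $\mathcal D$ with $\mathcal P=\{0,1\}^{2L}$ and polynomial-time matching such that:*

1. *one algorithm, given any sample $S$ with any number of positive elements, samples u.a.r. from $\mathcal D[S]$ or reports that it is empty, in expected time polynomial in $L$ and $|S|$;*
2. *for no $\varepsilon\in(0,1)$ can $\Delta_{\mathcal D}$ be approximated within factor $2^{L^{1-\varepsilon}}$ in randomized polynomial time;*
3. *no algorithm with expected runtime polynomial in $L$ and $\log n$ reproduces the output of* NegativeSelection$(S,M,n)$ *within statistical distance $1/3$, even for $|S|=|M|=1$.*

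The factor in part 2 is nearly optimal. Part 1 decides whether $\Delta_{\mathcal D}$ is zero, and $2^{-L}$ is within factor $2^L$ of every nonzero value.

If advice is allowed, then (A2) and (A3) can be replaced by an assumption that holds unless the polynomial hierarchy collapses.

**Proposition 1.** *Assume (A1) and $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$. Then Theorems 1 and 2 hold if the membership test, the matching function and the samplers may use polynomial advice.*

The last result needs no assumption. A *merging algorithm* is given black-box uniform samplers for $t\ge2$ disjoint, finite, nonempty sets of strings. It knows neither their sizes nor which is largest, and must sample u.a.r. from their union.

**Theorem 3 (Merging Theorem).** *For sizes $n_1\ge\dots\ge n_t\geq 1$, let $\Lambda=\sum_{i\ge2}\sqrt{n_i}$.*

1. *There is an exact merging algorithm that makes $O(\Lambda)$ expected draws on all inputs, with an absolute constant.*
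2. *For every merging algorithm and every choice of the sizes, there are sets of these sizes on which it makes at least $\Lambda/16$ expected draws. This holds even if the algorithm may err by $1/16$ in statistical distance.*

## 4 Proof of the Main Theorem

A *key* is a triple $z=(\Gamma,[A],[B])$ with $A,B\in\mathbb F_r^{5\times5}$. It defines the group
$$H_z=\{[v]: v\in\mathbb F_r^5,\ Av=0\}.$$
Membership is easy to test, since $[v]\in H_z$ if and only if $\prod_j e(g^{A_{ij}},g^{v_j})=1$ for all $i$.

We call $z$ *exact* if $AB=0$ and $\operatorname{rank}A+\operatorname{rank}B=5$. Then the image of $B$ is the kernel of $A$. Hence the columns of $[B]$ generate $H_z$, we have $|H_z|=r^{\operatorname{rank}B}$, and $[Bv]$ is uniform in $H_z$ for uniform $v$.

Let $Z_{i,j}$ be the distribution of keys in which $\Gamma$ comes from the generator and $(A,B)$ is uniform subject to $AB=0$, $\operatorname{rank}A=i$ and $\operatorname{rank}B=j$.

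**Lemma 1 (Exchanging the Ranks).** *Under (A1), $Z_{2,3}\approx Z_{2,2}\approx Z_{3,2}$.*

*Proof.* A challenge from (A1) with last entry $g^u$ provides $[R]$, where
$$R=\begin{pmatrix}a&0&1\\0&b&1\\ac&bd&u\end{pmatrix},\qquad \det R=ab(u-c-d).$$
The rank $j$ of $R$ is 2 if $u=c+d$. If $u$ is uniform, it is 3 except with probability $1/r$.

Choose $A$ u.a.r. of rank 2, and let the columns of $K\in\mathbb F_r^{5\times3}$ be a basis of its kernel. Choose $U\in\mathbb F_r^{3\times3}$ and $V\in\mathbb F_r^{3\times5}$ u.a.r. of rank 3. Then $URV$ is uniform among the $3\times5$ matrices of rank $j$. So $B=KURV$ is uniform among the matrices of rank $j$ with $AB=0$, and their number does not depend on $A$. Thus we can compute a key $(\Gamma,[A],[B])$ with distribution $Z_{2,j}$, which proves the first claim.

The second claim follows because $(A,B)\mapsto(B^{\mathsf T},A^{\mathsf T})$ turns $Z_{i,j}$ into $Z_{j,i}$. □

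Keys from $Z_{2,3}$ and $Z_{3,2}$ are exact, and their groups have different sizes. Keys from $Z_{2,2}$ look the same, but on them the sampler reaches only a $1/r$ fraction of $H_z$. The input must therefore carry a certificate of exactness that is never wrong and yet does not reveal the ranks.

*Proof (Theorem 1).* We first define the sets. We then build a proof system from the circuits that extract ranks from certificates, and finally apply (A2) to it.

**Step 1: The sets.** For a key $z$ and a formula $\varphi$, let $C_{z,\varphi}$ be a circuit that accepts precisely two kinds of witnesses:

- explicit matrices $A,B$ that agree with $z$ and satisfy the conditions for exactness;
- satisfying assignments of $\varphi$.

It can be constructed in polynomial time, and it is satisfiable if and only if $z$ is exact or $\varphi$ is satisfiable.

Let $Q$ be a proof system, to be chosen in Step 3. A string $x$ is *certified* if it encodes a tuple $(1^\lambda,\varphi,\rho,z,\sigma,1^p)$ such that $z$ is a key, $Q(\varphi,\rho)$ holds, and Ver$(1^\lambda,C_{z,\varphi},\sigma)$ accepts. The last component is padding. Certification is decidable in polynomial time.

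For certified $x$, let $W_x$ be the direct power $H_z^{|x|}$. For all other $x$, let $W_x$ be the trivial group consisting of the empty string. Part 1 is immediate.

If $x$ is certified, then $C_{z,\varphi}$ is satisfiable by Fact 1(2), while $\varphi$ is unsatisfiable. Hence $z$ is exact. So for every $x$ we can list generators of $W_x$, and we can sample from it u.a.r., one factor at a time. This proves part 2.

**Step 2: Distinguishers are refutations.** For any formula $\varphi$ with $|\varphi|\le\lambda$ and for $j\in\{2,3\}$, define a distribution $Y_j(\lambda,\varphi)$ as follows. Draw $z$ from $Z_{5-j,j}$, keeping the matrices $A,B$. Compute $\sigma=$ Prove$(1^\lambda,C_{z,\varphi},(A,B))$, and output $(z,\sigma)$, padded to a length that depends only on $\lambda$. This requires no knowledge of whether $\varphi$ is satisfiable. For a circuit $F$, put
$$\operatorname{adv}(F,\lambda,\varphi)=\Pr[F(Y_3(\lambda,\varphi))=1]-\Pr[F(Y_2(\lambda,\varphi))=1].$$

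We claim that there is a constant $\lambda_0$ with the following property.

> (∗) If $\lambda\ge\max(\lambda_0,|\varphi|)$, $\varphi$ is satisfiable, and $F$ has size at most $\lambda^{\lceil\log\lambda\rceil}$, then $\operatorname{adv}(F,\lambda,\varphi)\le1/2$.

Otherwise, fix counterexamples $F_\lambda,\varphi_\lambda$ for infinitely many $\lambda$, together with satisfying assignments $w_\lambda$. Let $Y_j'$ be defined like $Y_j$, except that Prove uses the witness $w_\lambda$. Fixing the key that maximizes the advantage and applying Fact 1(3) gives $Y_j\approx Y'_j$.

Now $Y_j'$ is obtained from $z$ alone by a randomized polynomial-size circuit, which contains $\varphi_\lambda$ and $w_\lambda$ and does not depend on $j$. Lemma 1 therefore gives $Y_2'\approx Y_3'$. So $F_\lambda$ has negligible advantage, a contradiction. This proves (∗).

By (A3), we can compute an estimate of $\operatorname{adv}(F,\lambda,\varphi)$ within $1/8$ deterministically, in time polynomial in $\lambda$ and $|F|$. Define a system $\Pi$ that accepts two kinds of refutations of $\varphi$:

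- the full truth table, if it shows that $\varphi$ is unsatisfiable;
- a pair $(1^\lambda,F)$, where $\lambda\ge\max(\lambda_0,|\varphi|)$, the size of $F$ is at most $\lambda^{\lceil\log\lambda\rceil}$, and the estimated advantage is at least $3/4$.

Both can be checked in time polynomial in the length of the formula and the refutation. The first kind makes $\Pi$ complete. A refutation of the second kind has true advantage at least $5/8$, so $\varphi$ is unsatisfiable by (∗). Hence $\Pi$ is a proof system. Its definition does not involve $Q$.

**Step 3: Hardness.** By (A2), there is a proof system that $\Pi$ does not simulate. Let $Q$ be such a system. The *rank problem* is to decide, for a certified $x$ with $|H_z|\in\{r^2,r^3\}$, whether $|H_z|=r^3$.

Suppose that the rank problem has polynomial-size circuits. Let $Q(\varphi,\rho)$ hold, and put $\lambda=|\varphi|+|\rho|+\lambda_1$ for a constant $\lambda_1\ge\lambda_0$. Let $F$ be the circuit that, given $(z,\sigma)$, forms
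$$x=(1^\lambda,\varphi,\rho,z,\sigma,1^0)$$
and solves the rank problem for $x$. Its size is at most $\lambda^c$, where $c$ does not depend on $\varphi$, $\rho$ or $\lambda_1$. We choose $\lambda_1$ so that also $\log\lambda_1\ge c$.

By Fact 1(1), every outcome of $Y_j(\lambda,\varphi)$ yields a certified $x$, and it has $|H_z|=r^j$. So $F$ has advantage 1, and $(1^\lambda,F)$ is a $\Pi$-refutation of $\varphi$ of length polynomial in $|\varphi|+|\rho|$. Thus $\Pi$ simulates $Q$, a contradiction.

The rank problem therefore has no polynomial-size circuits. Nor does it have an expected polynomial-time algorithm with success probability $0.6$, since truncation, majority voting and fixing the coins would turn it into such circuits.

Finally, let $h=|x|$. In the rank problem, $|W_x|$ is $r^{2h}$ or $r^{3h}$. Since $r\ge5$, we have $2^hr^{2h}<2^{-h}r^{3h}$. So an approximation within factor $2^h$ solves the rank problem, and part 3 follows. □

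*Proof (Theorem 2).* Embed the strings shorter than $L$ in $\{0,1\}^L$ by appending $10\cdots0$, and view patterns as pairs of $L$-bit strings. If $x$ and the elements of $W_x$ are shorter than $L$, put $V_x=\{x\}\times W_x\subseteq\mathcal P$. For all other $L$-bit strings $x$, put $V_x=\emptyset$. The sets $V_x$ are pairwise disjoint.

The universe consists of *instances* $x\in\{0,1\}^L$ and *points* $y\in\{0,1\}^{2L}$. A pattern $\pi$ matches the instance $x$ if $\pi\notin V_x$, and it matches the point $y$ if $\pi=y$. Both conditions can be tested in polynomial time.

For part 1, let $s=|S|$. There are three cases.

- *$S$ contains a positive point.* This point is the only candidate, and we test it.
- *$S$ contains no positive point, but a negative instance $x$.* Then $\mathcal D[S]\subseteq V_x$. It is empty if $V_x$ is empty, if $(x,+1)\in S$, or if $S$ contains a second negative instance. Otherwise it equals $V_x$ minus the negative points. Explore $W_x$ from its generators by breadth-first search, until it is exhausted or $2s$ elements have been found. In the first event we can list $\mathcal D[S]$. In the second, a uniform element of $V_x$ is consistent with probability at least $1/2$, so we use rejection sampling.
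- *$S$ contains only positive instances and negative points.* Each excludes at most $2^L$ of the $4^L$ patterns. If $2s\le2^L$, we use rejection sampling from $\mathcal P$. Otherwise $|\mathcal P|<4s^2$, and we list $\mathcal D[S]$.

For part 2, take an input $x$ of the rank problem. Increase its padding until $h=|x|\ge(6|\Gamma|)^{1/\varepsilon}$, and put $L=6h|\Gamma|$. Then $x$ and the elements of $W_x$ are shorter than $L$, and $L^{1-\varepsilon}\le h$. Let $S=\{(x,-1)\}$, and let $m$ be the point formed by $x$ and the identity of $W_x$. Then
$$\Delta_{\mathcal D}(S,m)=1/|W_x|,$$
so an approximation within factor $2^{L^{1-\varepsilon}}\le2^h$ solves the rank problem.

For part 3, use the same $S$ and $m$ with $\varepsilon=1/2$, and let $n=10r^{2h}$. The NSA outputs $(m,+1)$ with probability at least $1-\exp(-10)$ if $|W_x|=r^{2h}$. It does so with probability at most $10r^{-h}<0.001$ if $|W_x|=r^{3h}$. A simulation within distance $1/3$ thus solves the rank problem with probability above $0.6$, and $\log n$ is polynomial in $h$. □

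*Proof (Proposition 1).* For unsatisfiable $\varphi$ with $|\varphi|\le\lambda$, let $s(\lambda,\varphi)$ be the least size of a circuit with advantage 1. Such a circuit exists because $Y_2$ and $Y_3$ have disjoint supports. Let $\varphi_\lambda$ maximize $s(\lambda,\varphi)$, and use these formulas as advice. In Step 1, replace the condition $Q(\varphi,\rho)$ by $\varphi=\varphi_\lambda$. Keys in certified strings are still exact.

If the rank problem had polynomial-size circuits, then the construction in Step 3 would give $s(\lambda,\varphi_\lambda)\le\lambda^c$ for a constant $c$ and all large $\lambda$. By maximality, this bound would hold for every unsatisfiable $\varphi$ with $|\varphi|\le\lambda$. A prover could then establish unsatisfiability by sending such a circuit, whose advantage the verifier estimates by sampling. This protocol is sound by (∗), which uses only (A1). Hence $\mathrm{coNP}\subseteq\mathrm{MA}\subseteq\mathrm{NP/poly}$, a contradiction. The rest of both proofs is unchanged. □

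## 5 Proof of the Merging Theorem

We first extend [2, Lemma 1] from one additional object to $k$.

**Lemma 2 (Adding $k$ Objects).** *Given $k\ge1$ and a uniform sampler for a set $X$ of unknown size $n\ge1$, one can sample u.a.r. from the union of $X$ and $k$ new objects with at most $1+\sqrt{2\min(n,k)}$ expected draws.*

*Proof.* Draw $a\in X$ and store it in a table. Then repeat the following round, where $b$ is the current size of the table.

1. With probability $b/(k+b)$, return $a$.
2. Otherwise draw an element. If it is in the table, return a uniform new object. If not, add it to the table.

The procedure stops at the latest when $b=n$. A round returns $a$ with probability $\frac b{k+b}$, and a new object with probability $\frac k{k+b}\cdot\frac bn$. The ratio is $n:k$ in every round, whatever $a$ is. So the output is uniform.

Let $D$ count the draws after the first. Round $b$ is reached and returns $a$ with probability $\Pr[D\ge b]\cdot b/k$. Summing over $b$ gives
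$$\frac{\mathbb E[D(D+1)]}{2k}=\frac n{n+k}.$$
Hence $(\mathbb E D)^2\le 2nk/(n+k)\le2\min(n,k)$. □

*Proof (Theorem 3).* Let the sets be $X_1,\dots,X_t$, and put $\mu=\sum_{i\ge2}n_i$ and $N=n_1+\mu$. Let $T_i$ be the position of the first repeated element in a sequence of independent draws from $X_i$.

A union bound gives $\Pr[T_i\le s]\le s^2/(2n_i)$. Also, $\sum_s\Pr[T_i>s]\,s/n_i=1$, which says that $\mathbb E[T_i(T_i-1)]=2n_i$. Since $T_i\ge2$, we obtain $\mathbb E T_i^2\le4n_i$ and $\mathbb E T_i\le2\sqrt{n_i}$.

**Step 1: The algorithm.** We repeat the following trial independently until it succeeds.

- (a) In rounds, draw once from every set that has not yet shown a repetition, until at most one such set remains. Let $\kappa$ be the sum of the $T_i^2$ with one largest term omitted, and put $k=32\kappa$.
- (b) Apply Lemma 2 with this $k$ to every set, using fresh draws. If exactly one call returns an element of its own set, output that element.

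Given $k$, each element of the union is output with the same probability $k^{t-1}/\prod_i(n_i+k)$. So the algorithm is exact.

**Step 2: Its cost.** Phase (a) makes at most $2\sum_{i\ge2}T_i$ draws. In phase (b), the sets $X_2,\dots,X_t$ cost $O(\Lambda)$ expected draws. The set $X_1$ costs at most $1+\sqrt{2k}\le1+8\sum_{i\ge2}T_i$ in expectation, given phase (a). A trial thus costs $O(\Lambda)$ expected draws. By Wald's identity, it remains to bound its success probability below by a constant.

Given $k$, this probability is
$$\frac N{n_1+k}\prod_{i\ge2}\Big(1+\frac{n_i}k\Big)^{-1}\ \ge\ \frac N{n_1+k}\,\exp(-\mu/k),$$
which is at least $\exp(-1)/512$ if $\mu\le k\le512\mu$. We show that $k$ lies in this range with probability at least $1/2$.

Since $\mathbb E\kappa\le4\mu$, Markov's inequality gives $\Pr[k>512\mu]\le1/4$.

For the other side, give index $i$ the weight $n_i$, and split the indices into two groups by always adding the next one to the lighter group. The group weights differ by at most $n_1$, so both are at least $\mu/2$. Call $i$ *short* if $T_i^2\le n_i/8$, which has probability at most $1/16$. In each group, the short indices carry more than half of the weight with probability at most $1/8$. If this happens in neither group, then the sum of the $T_i^2$ over each group is at least $\mu/32$. As $\kappa$ includes all terms of one group, $\Pr[k<\mu]\le1/4$. This proves part 1.

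**Step 3: The lower bound.** Fix disjoint sets $\Omega_i$ of size $7N$, and choose the sets $X_i\subseteq\Omega_i$ of size $n_i$ independently and u.a.r. Fix $i\ge2$. Let $q_i$ be the expected number of draws from $X_i$, which we may assume to be finite, and put $s=\lfloor8q_i\rfloor$.

Let $\mathcal E$ be the event that the algorithm uses sampler $i$ at most $s$ times and outputs an element of one of the other sets. Since $n_i\le N/2$, Markov's inequality gives
$$\Pr[\mathcal E]\ge\tfrac12-\tfrac1{16}-\tfrac18=\tfrac5{16}.$$
If we replace $X_i$ by $\Omega_i$, then correctness gives $\Pr[\mathcal E]\le\frac18+\frac1{16}=\frac3{16}$.

The event depends on sampler $i$ only through its first $s$ draws. In each of the two experiments, all repetition-free sequences in $\Omega_i^s$ are equally likely, and a repetition has probability at most $s^2/(2n_i)$. So the two distributions of these draws have statistical distance at most $s^2/(2n_i)$.

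It follows that $s^2/(2n_i)\ge1/8$, and hence $q_i\ge\sqrt{n_i}/16$. Summing over $i\ge2$, some choice of the sets requires at least $\Lambda/16$ expected draws. □

Under (A1)–(A3), even the sampler's code and a membership test do not reduce the cost of Lemma 2 to a polynomial in $|x|$ and $\log k$ for $X=W_x$. Indeed, take an input of the rank problem and add $k=10r^{2h}$ objects to $W_x$. A new object is returned with probability $10/11$ in one case and at most $10r^{-h}$ in the other.

## 6 Outlook

Under our assumptions, a sampler for consistent detectors does not by itself give access to exponentially large repertoires, even if it is exact and works for all training data. Some further structure, such as self-reducibility, has to be established for the detector type at hand.

Our detector type is artificial, and we make no claim about the string-based types used in practice. Some hardness assumption is also unavoidable. The number $\log|W_x|$ is the entropy of the sampler's output, and estimating such entropies reduces to statistical zero knowledge [19]. Theorem 1 can therefore hold only if that class contains hard promise problems. We do not know whether proof complexity has to enter.

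**Open Problem.** Does the conclusion of Theorem 1, with no promise and no advice, follow from (A1) alone, or from the hardness of factoring?
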